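# WIDTH OF THE LATTICE OF IDEALS OF A POSET AND PSPACE-COMPLETENESS OF A SEARCH FOR INCOMPARABLE PATTERNS

Claude

*Autonomous unpublished manuscript*

UDC 519.1:510.52

*The largest number of pairwise incomparable JSM-hypotheses generated by given data (the width of the set of hypotheses) is studied. Comparing it with a number written in binary is shown to be PSPACE-complete. This holds even when the hypotheses are the ideals of a given finite poset, i.e., form a distributive lattice, and the number of ideals of each cardinality is supplied with the input. Deciding from a poset whether its lattice of ideals has the Sperner property is also PSPACE-complete.*

The JSM-method takes the common parts of objects that share a property as hypotheses about the causes of that property. Kuznetsov [1] showed that counting the hypotheses is #P-complete, whereas one hypothesis with the best sum of informativity and reliability can be found in polynomial time.

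Many hypotheses merely refine one another, so their total number overstates the number of competing explanations of the data. The latter is measured by the largest family of hypotheses none of which contains another. We determine the complexity of this characteristic. It can always be computed in polynomial space, and it is PSPACE-hard even on data for which the hypotheses are easy to count and are all optimal in the above sense.

The lower bound is proved for the lattice of ideals of a partially ordered set (poset). It therefore also settles the complexity, for such lattices, of the basic question of Sperner theory: is some level a largest antichain?

We follow the notation of [1]. The input data of a JSM-problem are a finite set $U^1$ and a family of objects $\Omega\subseteq 2^{U^1}$. A hypothesis will be identified with a nonempty set $H$ that is an intersection of at least two distinct objects. We put $h=|H|$ and denote by $l$ the number of objects containing $H$. Hypotheses are ordered by inclusion. An antichain is a family of pairwise incomparable elements, and the width $w$ of an ordered set is the largest size of an antichain.

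The width has a direct meaning when minus-examples are present. One then keeps the hypotheses contained in no minus-example, and the minimal ones among them suffice for classification [2]. These form an antichain. Every antichain $\mathcal A$ arises in this way: take as minus-examples all hypotheses that contain no member of $\mathcal A$. Thus $w$ is the exact upper bound on the number of minimal hypotheses for given plus-examples.

An ideal of a poset $P$ is a subset that contains, with each point, all points below it. The ideals form a distributive lattice $J(P)$, whose $j$-th level consists of the ideals of cardinality $j$. The following is a variant of a standard representation from formal concept analysis [3].

**Lemma 1.** From a poset $P$ one can construct, in polynomial time, input data whose hypotheses form an ordered set isomorphic to $J(P)$. The hypothesis corresponding to an ideal $z$ has $h=|z|+1$ and $h+l=|P|+3$.

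**Proof.** Let $U^1=P\cup\{e,e_1,e_2\}$. Take as objects $P\cup\{e,e_1\}$, $P\cup\{e,e_2\}$, and the sets $X_p=\{e\}\cup\{y\in P: y\not\ge p\}$ for $p\in P$. An intersection of two or more objects has the form $z\cup\{e\}$, where $z$ is an ideal. Conversely, an ideal $z$ lies in $X_p$ exactly when $p\notin z$. Hence $z\cup\{e\}$ is contained in $|P|-|z|+2$ objects and is their intersection. ∎

We will use two operations on lattices. The product $J(P_1)\times J(P_2)$ is the lattice of ideals of the disjoint union of $P_1$ and $P_2$. The ordinal sum $J(P_1)\oplus J(P_2)$ places the whole first lattice below the second. It is the lattice of ideals of the poset with $P_1$ below a new point and $P_2$ above it. The width of an ordinal sum is the larger of the two widths.

The hypotheses with a fixed value of $h$ form an antichain, but it need not be possible to obtain a largest antichain in this way.

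**Example.** Let $P_1$ consist of two incomparable points lying below two other incomparable points, and let $P_2$ be the same poset with a fifth point between the pairs. The levels of $J(P_1)$ and $J(P_2)$ have sizes $1,2,1,2,1$ and $1,2,1,1,2,1$. The levels of the product have sizes $1,4,6,7,10,10,7,6,4,1$. Pairing levels $0,1,2,3,4$ of the first factor with levels $5,4,3,1,0$ of the second gives an antichain of size $1+4+1+4+1=11$.

Problems 1–3 of [1] ask for one hypothesis with a bounded or prescribed value of $h$, $l$, or $h+l$. We continue this list.

**Problem 4.** Given the input data and a number $K$ in binary, do there exist $K$ pairwise incomparable hypotheses?

**Problem 5.** Given the input data, is there a largest antichain whose members all have the same value of $h$?

For the data of Lemma 1, Problem 5 asks whether $J(P)$ has the Sperner property. This property holds for products of chains [4], and Stanley [5] proved it for further lattices of ideals by means of the hard Lefschetz theorem. The subject is surveyed in [6].

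Computing the size of the lattice is #P-complete both for general data [1, 7] and for ideals of a poset [8]. This gives a lower bound for the width. If $R$ is a chain with $|P|+1$ elements, then

$$w(J(P)\times R)=|J(P)|, \tag{1}$$

because the product is covered by the chains $\{z\}\times R$, and its level $|P|$ meets each of them. We know of no earlier lower bound beyond the #P-hardness that follows from (1), and of no earlier classification of Problem 5.

We begin with the upper bound. The matching number of a graph is the largest size of a matching in it.

**Theorem 2.** For arbitrary input data the width can be computed in polynomial space. Problems 4 and 5 belong to PSPACE.

**Proof.** Let $n=|U^1|$. Form a bipartite graph with a copy of $2^{U^1}$ as each part, joining $H$ to $H'$ when both are hypotheses and $H\subsetneq H'$. By Dilworth's theorem in the form given by Fulkerson [9], the width equals the number of hypotheses minus the matching number of this graph. Add $2^n-j$ new nodes to each part and join them to all old nodes of the other part. The enlarged graph has a perfect matching exactly when the original one has a matching of size $j$.

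Fenner, Gurjar, and Thierauf [10] proved that the existence of a perfect matching in a bipartite graph with $N$ nodes is decided by uniform circuits of size $N^{O(\log N)}$ and depth $O(\log^2N)$. Depth-first evaluation of these circuits takes space polynomial in $\log N$. Here $\log N=O(n)$, and each entry of the adjacency matrix can be recomputed from the data whenever it is needed. Trying all $j$ gives the matching number in polynomial space. The hypotheses with each value of $h$ are counted by scanning the subsets of $U^1$. ∎

We turn to the lower bound. For graphs described by circuits, the PSPACE-hardness of matching follows from known results on succinct graphs [11] and the reduction of reachability to matching [12]. A poset is a much weaker means of description. Its ideals are closed under union and intersection, so unwanted sets cannot simply be forbidden.

The proof has three steps. Lemma 3 encodes a computation by cliques, using the known ideas just mentioned. Lemma 4 makes these cliques dominate two levels of a lattice of ideals. Lemma 5, the main step, makes a width depend exactly on the matching number between two prescribed levels, however small those levels are.

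Let $G_0,G_1$ be graphs on a common set $V$ of $m$ nodes. Denote by $\Gamma(G_0,G_1,k)$ the bipartite graph whose left nodes are the $k$-cliques $O$ of $G_0$ and whose right nodes are the $k$-cliques $I$ of $G_1$, with $O$ joined to $I$ when $O\cup I=V$.

**Lemma 3.** Fix a language $\mathcal L$ in PSPACE. From an input word one can construct, in polynomial time, graphs $G_0,G_1$ and numbers $k,N$ with $2\le k<m\le 2k$ such that:

1. $G_0$ has exactly $N+1$ cliques of size $k$;
2. the matching number of $\Gamma(G_0,G_1,k)$ is $N+1$ if the word belongs to $\mathcal L$, and $N$ otherwise;
3. for each of $G_0,G_1$, the number of subsets of $V$ with a given size and a given number of induced edges can be computed in polynomial time.

**Proof.** Take a deterministic one-tape machine for $\mathcal L$ that stays within $n\ge2$ cells, where $n$ is polynomial in the input length. We may assume that it has a unique accepting configuration $u^*$. Let $u^0$ be the initial configuration. Configurations are words in $\Sigma^n$ for a fixed alphabet $\Sigma$. A step replaces each $u_i$ by $\delta(u_{i-1},u_i,u_{i+1})$, with blanks beyond the ends, and leaves halting configurations unchanged. Define $\delta$ arbitrarily on triples that never occur, and write $\delta u$ for the successor of any word $u$.

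For $i=1,\ldots,n$, let $S_i$ consist of a symbol $*$ and all quadruples $(t,x,y,z)\in\{0,1\}\times\Sigma^3$, where $x$ is blank if $i=1$ and $z$ is blank if $i=n$. We regard the sets $S_i$ as disjoint. Say that $a\in S_i$ *fits* $a'\in S_{i+1}$ if both are $*$, or if they have the forms $(t,x,y,z)$ and $(t,y,z,z')$. The sequences in which each term fits the next are the all-$*$ sequence and $N=2|\Sigma|^n$ others, which correspond to the pairs $(t,u)\in\{0,1\}\times\Sigma^n$.

Call an ordered pair $(a,b)\in S_i\times S_i$ *admissible* in the following cases:

- $a=(t,x,y,z)$ and $b=(t,x',y,z')$;
- $a=(t,x,y,z)$ and $b=(1-t,x',\delta(x,y,z),z')$;
- $a=*$ and $b=(0,x',u^0_i,z')$;
- $a=(t,x,u^*_i,z)$ and $b=*$.

Form a bipartite graph with a copy of the $N+1$ sequences as each part. Join a left sequence to a right one if their terms form an admissible pair in every position. The edges, written from left to right, are

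$$(t,u)-(t,u),\qquad (t,u)-(1-t,\delta u),\qquad *-(0,u^0),\qquad (t,u^*)-*.$$

The edges of the first kind form a matching of size $N$ that misses only the two nodes $*$. An alternating path from the left node $*$ has to follow $u^0,\delta u^0,\delta^2u^0,\ldots$. It can reach the right node $*$ exactly when this orbit contains $u^*$. Thus the matching number is $N+1$ if the machine accepts, and $N$ otherwise.

It remains to represent this graph by cliques. Call the inadmissible pairs in $S_i\times S_i$ *clashes*, and let $\lambda_i$ be their number. The set $V$ is the disjoint union of groups $V_1,\ldots,V_n$, where $V_i$ consists of:

- the $\lambda_i$ clashes;
- for each $a\in S_i$, a set $L_a$ whose size is $\lambda_i+1$ plus the number of clashes with first entry $a$;
- for each $b\in S_i$, a set $R_b$ whose size is $\lambda_i+1$ plus the number of clashes with second entry $b$.

The sets $L_a$ in $V_i$ have total size $\beta_i=|S_i|(\lambda_i+1)+\lambda_i$, and so do the sets $R_b$.

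In $G_0$ all pairs of nodes are adjacent, with two exceptions. There are no edges between $L_a$ and $L_{a'}$ if $a,a'$ are distinct members of one $S_i$, or if $a\in S_i$ does not fit $a'\in S_{i+1}$. There are no edges between $L_a$ and the clashes with first entry $a$. The graph $G_1$ is defined in the same way from the sets $R_b$ and the second entries.

A clique of $G_0$ that avoids all the $L_a$ in $V_i$ has at most $\beta_i+\lambda_i$ nodes there. If it meets $L_a$, its part in $V_i$ lies in the union of $L_a$, all the $R_b$, and the clashes whose first entry is not $a$. This union is a clique with $\beta_i+2\lambda_i+1$ nodes. Put $k=\sum_i(\beta_i+2\lambda_i+1)$. Then the $k$-cliques of $G_0$ correspond bijectively to the $N+1$ sequences, and the same holds for $G_1$.

Let $O$ and $I$ correspond to sequences $(a_i)$ and $(b_i)$. Their union contains all the sets $L_a$ and $R_b$. It misses a clash $(a,b)\in V_i$ exactly when $a=a_i$ and $b=b_i$. Hence $\Gamma(G_0,G_1,k)$ is the graph constructed above, which proves assertions 1 and 2. Clearly $2\le k<m$, and $m\le2k$ because $\Gamma$ has an edge.

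Finally, the sizes of the groups are bounded by a constant, and nonadjacent nodes lie in the same or in consecutive groups. Subsets of $V$ can therefore be counted group by group, keeping track of the part chosen in the current group, the number of nodes chosen, and the number of nonadjacent pairs among them. This proves assertion 3. ∎

For $Z=J(P)$, let $Z_j$ denote the $j$-th level. For $r<r'$, let $\nu(Z,r,r')$ be the matching number of the bipartite graph of inclusions between $Z_r$ and $Z_{r'}$.

The next construction draws on two familiar devices: selecting a clique by an ideal of prescribed size, as in scheduling theory [13], and replicating the desired solutions until they outnumber all others [14].

**Lemma 4.** Let $2\le k<m\le2k$, and let $\mu$ be the matching number of $\Gamma(G_0,G_1,k)$. One can construct, in polynomial time, a poset $P$ and numbers $0\le r<r'\le|P|$ and $C\ge1$ such that $Z=J(P)$ satisfies

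$$C\mu\le\nu(Z,r,r')<C(\mu+1). \tag{2}$$

For the graphs of Lemma 3, moreover, $|Z|\ge C(N+1)$, and the sizes of all levels of $Z$ can be computed in polynomial time.

**Proof.** Let $M$ be the least positive integer such that, with $F=M\binom k2$ and $s=2F+1$,

$$2^M>4(s+1)^m.$$

Then $M=O(m\log m)$. The poset $P$ is generated by the following points and relations:

- a point $c$, and a chain $v_1<\dots<v_s$ for each $v\in V$;
- for each edge $uv$ of $G_0$, a set of $M$ *lower* points, each below $u_1$, $v_1$, and $c$;
- for each edge $uv$ of $G_1$, a set of $M$ *upper* points, each above $u_s$, $v_s$, and $c$.

Let $b$ be the number of lower points, and put

$$r=b+s(m-k)-F,\qquad r'=b+1+sk+F.$$

The inequalities $k<m\le2k$ give $0\le r<r'\le|P|$.

For an ideal, let $x_v$ be the number of its points on the chain of $v$. Put $O=\{v:x_v=0\}$ and $I=\{v:x_v=s\}$. If $c$ is absent, the lower points of the edges inside $O$ may be chosen freely, all other lower points are present, and all upper points are absent. If $c$ is present, the upper points of the edges inside $I$ may be chosen freely, all other upper points are absent, and all lower points are present.

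Consider an ideal of size $r$. If it contains $c$, then $b+1+s|I|\le r$, so $|I|<m-k\le k$. If it omits $c$ and omits $j$ lower points, then

$$j+\sum_{v\notin O}(s-x_v)=F-s(|O|-k), \tag{3}$$

so $|O|\le k$. Call the ideal *regular* if it omits $c$ and $O$ is a $k$-clique of $G_0$. For a fixed such clique there are $F$ free points, and the right side of (3) is $F<s$. The number of regular ideals belonging to this clique is therefore

$$C=\sum_{j=0}^{F}\binom Fj\binom{F-j+m-k-1}{m-k-1}\ge2^F.$$

In every irregular case there are at most $F-M$ free points. Hence the number of irregular ideals of size $r$ is at most $2(s+1)^m2^{F-M}<C/2$.

Now consider an ideal of size $r'$. If it omits $c$, then $r'\le b+s(m-|O|)$, so $|O|<m-k\le k$. If it contains $c$ and $j$ upper points, then

$$j+\sum_{v\notin I}x_v=F-s(|I|-k), \tag{4}$$

so $|I|\le k$. Call it regular if it contains $c$ and $I$ is a $k$-clique of $G_1$. As before, each such clique has exactly $C$ regular ideals, and fewer than $C/2$ ideals of size $r'$ are irregular.

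Take regular ideals of sizes $r$ and $r'$, with cliques $O$ and $I$ and numbers $x_v$ and $x'_v$, respectively. The first is contained in the second exactly when $x_v\le x'_v$ for all $v$. This inequality holds for $v\in O\cup I$. For $v\notin O\cup I$, equations (3) and (4) give $x_v\ge s-F>F\ge x'_v$. Thus inclusion is equivalent to $O\cup I=V$.

The regular ideals consequently induce the graph obtained from $\Gamma$ by replacing each node with $C$ copies and each edge with a complete bipartite graph. Its matching number is $C\mu$, since a largest matching and a smallest vertex cover of $\Gamma$, both of size $\mu$ by Koenig's theorem, can each be copied $C$ times. Adding fewer than $C$ irregular nodes gives (2).

For the graphs of Lemma 3 there are $C(N+1)$ regular ideals of size $r$. To find the level sizes, let $e$ denote the number of edges of $G_0$ inside $O$, or of $G_1$ inside $I$, respectively. The ideals without $c$ having a given $O$, and those with $c$ having a given $I$, are counted according to size by the polynomials

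$$\xi^{\,b-Me}(1+\xi)^{Me}(\xi+\dots+\xi^s)^{m-|O|},\qquad \xi^{\,b+1+s|I|}(1+\xi)^{Me}(1+\dots+\xi^{s-1})^{m-|I|}.$$

By assertion 3 of Lemma 3, their sums over all $O$ and $I$ can be computed in polynomial time. ∎

The levels $r$ and $r'$ may form a negligible part of $Z$, so the width of $Z$ itself is of no use. We will multiply $Z$ by an ordinal sum of very wide blocks whose widths differ by only one. A largest antichain of the product then has to assign a block to every element of $Z$, and almost no freedom remains in this assignment.

**Lemma 5.** Let $Z=J(P)$, $d=|P|$, and $0\le r<r'\le d$. Put $q=\max(d,8)$ and $W=\binom{2q}{q}$. One can construct, in polynomial time, a poset whose lattice of ideals $T$ satisfies

$$w(Z\times T)=(W+1)|Z|-\nu(Z,r,r'). \tag{5}$$

The sizes of the levels of $T$ can be computed in polynomial time, and every level of $Z\times T$ has fewer than $W|Z|$ elements.

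**Proof.** Let $B$ be the Boolean lattice of subsets of a $q$-element set, and let $\mathbf 1$ be the one-element lattice. We use two kinds of blocks,

$$E=B\times B,\qquad E^+=(B\oplus\mathbf 1)\times(\mathbf 1\oplus B).$$

They are the lattices of ideals of posets with $2q$ and $2q+2$ points. The second consists of $E$ and $2^{q+1}+1$ further elements.

By [4], $B$ can be partitioned into symmetric chains, i.e., chains that occupy consecutive levels placed symmetrically about the middle. A product of chains with $a$ and $a'$ elements splits into $\min(a,a')$ symmetric chains. This gives a partition of $E$ into $W$ symmetric chains, so $w(E)=W$.

Exactly one chain in the partition of $B$ has $q+1$ elements. In each factor of $E^+$, attach the new element to this chain. Among the numbers $\min(a,a')$, only the one for the two longest chains changes, and it increases by one. Hence $w(E^+)\le W+1$. The pair formed by the two new elements is incomparable with every element of $E$, so $w(E^+)=W+1$.

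The partition of $E$ has $W-\binom{2q}{q-1}=W/(q+1)$ chains with a single element. This is a Catalan number. It equals $1430$ for $q=8$ and at least doubles whenever $q$ increases by one, so it is at least $2^{q+2}$. Consequently, any two disjoint antichains $A,A'$ in a block of either kind satisfy

$$|A|+|A'|\le2W-2^{q+2}+2^{q+1}+1\le2W-2^d. \tag{6}$$

Put

$$T=T_{d+1}\oplus T_d\oplus\dots\oplus T_0,$$

where $T_r$ and $T_{r'+1}$ are copies of $E$ and all other blocks are copies of $E^+$. Note that blocks with smaller indices lie higher. The level sizes of $T$ are obtained directly from binomial coefficients. Write $\nu=\nu(Z,r,r')$.

We first construct an antichain of the size claimed in (5). By Koenig's theorem, the inclusion graph has a vertex cover $X\cup X'$ of size $\nu$, with $X\subseteq Z_r$ and $X'\subseteq Z_{r'}$. Put $t(z)=|z|+1$ if $|z|>r'$ or if $z$ contains a member of $Z_r\setminus X$. Put $t(z)=|z|$ otherwise. The ideals of the first kind form an upward closed set, so $t$ is strictly increasing. Furthermore, $t(z)=r$ only for $z\in X$, and $t(z)=r'+1$ only for $z\in X'$.

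Pair each $z$ with all elements of a largest antichain of $T_{t(z)}$. If $z\subsetneq z'$, the block of $z$ lies above that of $z'$, so these pairs form an antichain of $Z\times T$. Its size is at least $(W+1)|Z|-\nu$.

Conversely, let $\mathcal A$ be a largest antichain of $Z\times T$, and put $A_z=\{y\in T:(z,y)\in\mathcal A\}$. Each $A_z$ is an antichain of $T$, so its *deficit* $W+1-|A_z|$ is nonnegative. By the construction just given, the sum of all deficits is at most $\nu\le|Z|\le2^d$. Since $W>2^d$, every $A_z$ is nonempty. It therefore lies in exactly one block, whose index we again denote by $t(z)$.

Let $z\subsetneq z'$. No element of $A_z$ is less than or equal to an element of $A_{z'}$. This excludes $t(z)>t(z')$. If $t(z)=t(z')$, then $A_z$ and $A_{z'}$ are disjoint antichains of one block, and by (6) their deficits sum to more than $2^d$. This too is impossible. Thus $t$ is a strictly increasing map from $Z$ to $\{0,\ldots,d+1\}$.

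One can pass from an ideal to any larger ideal by adding one point at a time. Hence

$$t(z')-t(z)\ge|z'|-|z|\qquad\text{whenever }z\subseteq z'. \tag{7}$$

Comparison with $\varnothing$ and $P$ shows that $t(z)$ is $|z|$ or $|z|+1$. Put

$$Y=\{z\in Z_r:t(z)=r\},\qquad Y'=\{z'\in Z_{r'}:t(z')=r'+1\}.$$

An edge $z\subset z'$ of the inclusion graph not covered by $Y\cup Y'$ would have $t(z)=r+1$ and $t(z')=r'$, contrary to (7). So $|Y|+|Y'|\ge\nu$. Each member of $Y\cup Y'$ is assigned a block of width $W$ and has deficit at least one. This proves (5).

Finally, a level of $Z\times T$ pairs each $z$ with one level of $T$, possibly empty, of size at most $W+1$. The empty ideal and a fixed one-point ideal are paired with consecutive levels. If these lie in one block, (6) applies. Otherwise each has at most one element, and the bound in (6) holds trivially. The level of $Z\times T$ therefore has at most $(W+1)|Z|-2^d-2<W|Z|$ elements. ∎

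**Theorem 6.** The following problems are PSPACE-complete under polynomial-time many-one reductions.

1. Given a poset $Q$ and a number $K$ in binary, decide whether $w(J(Q))\ge K$.
2. Given a poset $Q$, decide whether $J(Q)$ has the Sperner property.

Both remain PSPACE-hard when the sizes of all levels of $J(Q)$ are supplied with the input.

**Proof.** Membership follows from Lemma 1 and Theorem 2. Fix $\mathcal L$ in PSPACE and apply Lemmas 3, 4, and 5 in turn to an input word. The number

$$K_0=(W+1)|Z|-C(N+1)$$

can be computed in polynomial time, and $K_0\ge W|Z|$ by Lemma 4. By Lemma 3 and (2), the word belongs to $\mathcal L$ exactly when $\nu(Z,r,r')\ge C(N+1)$. By (5), this is equivalent to

$$w(Z\times T)\le K_0. \tag{8}$$

Adding an isolated point to a poset doubles the number of its ideals, and adding a greatest point increases that number by one. Starting from the empty poset and following the binary digits of $K_0$, we obtain a poset $D$ with $O(\log K_0)$ points and exactly $K_0$ ideals. Let $R$ be a chain with $|D|+1$ elements. By (1) and its proof, $J(D)\times R$ has width $K_0$ and a level of that size.

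Construct a poset $Q$ with

$$J(Q)\cong(Z\times T)\oplus(J(D)\times R).$$

All levels of the first summand have fewer than $W|Z|\le K_0$ elements. Thus the largest level of $J(Q)$ has exactly $K_0$ elements, while

$$w(J(Q))=\max\{w(Z\times T),K_0\}.$$

By (8), $J(Q)$ has the Sperner property exactly when the word belongs to $\mathcal L$. Likewise, $w(J(Q))\ge K_0+1$ exactly when it does not. Since PSPACE is closed under complement, both problems are PSPACE-hard.

The level sizes of $Z$ and $T$ are computable in polynomial time by Lemmas 4 and 5, and those of $J(D)$ can be tracked during its construction. Products convolve these sequences, and ordinal sums concatenate them. So the reduction can also output all level sizes of $J(Q)$. ∎

Together with Lemma 1, this answers the questions posed for the JSM-method.

**Corollary.** Problems 4 and 5 are PSPACE-complete. They remain PSPACE-hard when the hypotheses form a distributive lattice, all of them are optimal for the functional $h+l$, and the number of hypotheses with each value of $h$ is given.

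In particular, unless $\mathrm{PSPACE}=\mathrm P^{\#\mathrm P}$, the width cannot be found in polynomial time even with an oracle for all the counting problems of [1].

The lower bound passes to other representations of distributive lattices. For example, Irving and Leather [15] construct from any poset $Q$, in polynomial time, a stable marriage instance whose stable matchings, ordered by the men's preferences, form a lattice isomorphic to $J(Q)$. The proof of Theorem 2 applies to any order whose elements are words of polynomial length that can be recognized and compared in polynomial time. Hence deciding whether an instance has $K$ pairwise incomparable stable matchings, with $K$ in binary, is PSPACE-complete.

A combinatorial proof of the Sperner property usually exhibits a partition into chains that all meet one level [4, 6]. By Dilworth's theorem, such a partition exists whenever the property holds. Theorem 6 limits how explicit it can be.

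**Corollary.** Suppose that every lattice $J(Q)$ with the Sperner property has a partition into $w(J(Q))$ chains whose predecessor and successor maps are computed by circuits of size bounded by a fixed polynomial in $|Q|$. Then $\mathrm{PSPACE}=\Sigma_2^p$.

**Proof.** Each chain of such a partition meets a fixed largest level $j$. Iterating the two circuits gives a circuit $\varphi$ of polynomial size with two properties: it maps every ideal to an ideal of size $j$, and any two ideals with the same image are comparable. Conversely, a map with these properties covers $J(Q)$ by at most as many chains as there are ideals of size $j$, which implies the Sperner property. One can guess $j$ and $\varphi$ and check both properties in coNP. Thus the second problem of Theorem 6 lies in $\Sigma_2^p$. ∎

In conclusion, we note that Theorem 6 concerns the exact width, and that the posets constructed have unbounded height. The proof does not determine the complexity of approximating the width within a constant factor, or of the two problems for posets of bounded height.
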